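# Projected Quasi-Newton Algorithm with Nonmonotone Trust Region: Long Memory Replaces the Second Order Correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the nonmonotone trust region algorithm of Qian, Fu and Zhu for equality constrained optimization, with the $l_1$ penalty function and no correction step. The iterates and the matrices are assumed bounded, and the constraint gradients uniformly independent. We show that the smallest Kuhn-Tucker residual in each memory window, shifted back by one index, tends to zero. Suppose further that one limit point satisfies the second order sufficient condition and the projected Dennis-Moré condition, and that the radius update obeys a mild restriction. Then convergence is two-step Q-superlinear whenever the memory eventually exceeds $C\sqrt\rho$, where $\rho$ is the final penalty parameter and $C$ depends on the problem. In particular, a slowly growing memory suffices. An example shows that the order $\sqrt\rho$ is sharp.

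**Key words:** Trust region; nonmonotone technique; Maratos effect; exact penalty function; superlinear convergence

## 1 Introduction

We consider the problem

$$\min\ f(x)\qquad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:R^n\to R$ and $c:R^n\to R^m$ are twice continuously differentiable. Write $g=\nabla f$ and $A=[\nabla c_1,\dots,\nabla c_m]$, and let $W(x,\lambda)$ be the Hessian in $x$ of the Lagrangian $L(x,\lambda)=f(x)-\lambda^Tc(x)$. Steps of sequential quadratic programming methods are often judged by the exact penalty function

$$\varphi(x,\rho)=f(x)+\rho\|c(x)\|_1. \tag{1.2}$$

A full step may increase (1.2) arbitrarily close to a solution. This is the Maratos effect, and it can make convergence linear.

QIAN, FU and ZHU [1] combine projected quasi-Newton steps [2, 3] with a trust region and with the rule of GRIPPO et al. [4]. This rule compares a trial value with the largest of the last $m(k)+1$ values of $\varphi$. For bounded memory $m(k)$, they prove that the Kuhn-Tucker residual has lower limit zero [1, Theorem 3.8]. After adding a second order correction, which costs another constraint evaluation per trial, they prove two-step Q-superlinear convergence [1, Theorem 4.7].

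The known remedies for the Maratos effect correct the step [5], return to a stored iterate [6], or replace (1.2) by another acceptance criterion [7–10]. The closest work is that of PANIER and TITS [11] and BONNANS et al. [12]. In their nonmonotone line search methods the correction is eventually no longer computed, but it is kept in order to start the sequence of full steps. YUAN [13] showed that uncorrected monotone trust region methods for nonsmooth functions can converge only linearly. We know of no result deciding whether the rule of [4] alone removes the effect, or how much memory it needs.

On the global side, the residual is known to tend to zero when the steps are bounded by a multiple of the gradient [4, 14], or when another nonmonotone rule is used [15]. DAI [16] obtained estimates for line searches that involve the best iterate of each window. For a recent study of radius updates without constraints, see [17].

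Under the assumptions of Section 3 (bounded iterates and matrices, independent constraint gradients), we prove the following for the uncorrected algorithm.

1. The residual tends to zero at the predecessors of the reference points, even if the memory is unbounded (Theorem 3.4). With memory at most $M$, this covers one of every $M+1$ consecutive iterates. The other $M$ may stay away from all Kuhn-Tucker points (Example 3.5).
2. Let one limit point satisfy the local assumptions of [1], and let the radius update satisfy (4.2). If $\liminf m(k)>C\sqrt\rho$, convergence is two-step Q-superlinear. If $\liminf m(k)=M$ is smaller, it is at least R-linear, with factor $1-(M+1)/(C'\rho)$ (Theorem 4.5).
3. Both orders are attained on a problem in two variables when the first radius is small (Theorem 4.6). Hence no fixed memory works for all problems, while $m(k)=\lfloor\sqrt k\rfloor$ works under the assumptions of item 2.

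Section 2 states the algorithm. Section 3 treats global convergence, and Section 4 the local rate.

## 2 Algorithm

Let $\|\cdot\|$ be the Euclidean norm, and let a subscript $k$ denote evaluation at $x_k$. Put

$$P=I-A(A^TA)^{-1}A^T,\qquad v=\|c\|_1,\qquad \chi=\|Pg\|+v.$$

Thus $\chi$ vanishes exactly at the Kuhn-Tucker points.

A *trial* at $x_k$ with radius $\Delta$ is a step $p=d+s$ built as follows. Let $s_k^*=-A_k(A_k^TA_k)^{-1}c_k$ and $\theta=\min\{1,\Delta/\|s_k^*\|\}$, with $\theta=1$ if $c_k=0$. The normal step is any $s$ with

$$\|s\|\le\theta\|s_k^*\|,\qquad \|c_k+A_k^Ts\|_1\le(1-\theta)v_k. \tag{2.1}$$

For $\theta=1$ this forces $s=s_k^*$. For $\theta<1$ one may take $\theta s_k^*$, or minimize $\|c_k+A_k^Ts\|_1$ over $\|s\|\le\Delta$. The normal subproblem of [1] is printed with the Euclidean norm, but (2.1) is the property used in the proof of its Lemma 3.5.

The tangential step $d$ solves

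$$(S_k)\qquad \min\ (g_k+w)^Td+\tfrac12d^TB_kd\qquad\text{subject to } A_k^Td=0,\ \|d\|\le\Delta,$$

where $B_k$ is symmetric. In [1], $w=0$. We also allow a cross term such as $w=B_ks$, as in [18].

Given $\tau>0$, let $\omega=(\|g\|+\tau)\|A(A^TA)^{-1}\|$. The penalty update of [1] can be written

$$\rho_k=\begin{cases}\rho_{k-1},&\text{if }\rho_{k-1}\ge\omega_k+\tau,\\ \max\{\rho_{k-1},\omega_k\}+\tau,&\text{otherwise.}\end{cases} \tag{2.2}$$

The memory is any integer sequence with

$$m(0)=0,\qquad 0\le m(k+1)\le m(k)+1,\qquad k-m(k)\to\infty. \tag{2.3}$$

Write $\varphi_k=\varphi(x_k,\rho_k)$, and choose $l(k)\in[k-m(k),k]$ such that

$$F_k:=\max_{k-m(k)\le j\le k}\varphi_j=\varphi_{l(k)}.$$

The reductions associated with a trial are

$$\mathrm{Ared}=\varphi_k-\varphi(x_k+p,\rho_k),\qquad \overline{\mathrm{Ared}}=F_k-\varphi(x_k+p,\rho_k),$$

$$\mathrm{Pred}=-(g_k+w)^Td-\tfrac12d^TB_kd-g_k^Ts+\rho_k\{v_k-\|c_k+A_k^Ts\|_1\}. \tag{2.4}$$

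Fix $0<\mu<\eta<1$. We call a trial

- *accurate* if $\mathrm{Ared}\ge\eta\,\mathrm{Pred}$;
- *strong* if $\overline{\mathrm{Ared}}\ge\eta\,\mathrm{Pred}$, and *weak* otherwise;
- *accepted* if $\overline{\mathrm{Ared}}\ge\mu\,\mathrm{Pred}$.

Accurate trials are strong, and strong trials are accepted.

**Algorithm**

The remaining parameters satisfy $0<\gamma_0\le\gamma_1<1<\gamma_2$.

Step 0: Choose $x_0$, $B_0$, $\rho_{-1}>0$ and $\bar\Delta_0>0$. Set $k=0$.

Step 1: Stop if $\chi_k=0$. Otherwise compute $\rho_k$ from (2.2) and set $\Delta=\bar\Delta_k$.

Step 2: Compute a trial with radius $\Delta$.

Step 3: If it is not accepted, replace $\Delta$ by a number in $[\gamma_0\Delta,\gamma_1\Delta]$ and return to Step 2.

Step 4: Denote the data of the accepted trial by $\Delta_k,d_k,s_k,w_k,p_k$, and set $x_{k+1}=x_k+p_k$. Choose $\bar\Delta_{k+1}$ in $[\Delta_k,\gamma_2\Delta_k]$ if the trial is accurate, and in $[\gamma_1\Delta_k,\gamma_2\Delta_k]$ otherwise.

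Step 5: Choose $B_{k+1}$ and $m(k+1)$, increase $k$ by one, and return to Step 1.

Every choice of radii and memory permitted in [1] is permitted here. Each trial evaluates $f$ and $c$ once. From now on we assume that the algorithm does not stop.

## 3 Global convergence

The following assumptions hold throughout.

**Assumption 1** The iterates lie in a compact set $X$.

**Assumption 2** $A(x)$ has full column rank on $X$.

**Assumption 3** There is $b\ge1$ such that $\|B_k\|\le b$ and $\|w\|\le b\|s\|$ in every trial.

The letters $\kappa$ and $C$ denote positive constants that may change from line to line. They may depend on $f,c,X,b,\tau,\eta,\gamma_0$, and in Section 4 on $x_*$. They never depend on the penalty parameter or the memory. The meaning of "large $k$" may depend on the run.

Let $a=\max_X\|A(A^TA)^{-1}\|$. For a trial, put $u=\|P_k(g_k+w)\|$. Since $\|s_k^*\|\le av_k$, we have

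$$\|s\|\le a\theta v_k,\qquad \theta v_k\ge\min\{v_k,\Delta/a\},\qquad \big|u-\|P_kg_k\|\big|\le abv_k. \tag{3.1}$$

**Lemma 3.1** For large $k$, $\rho_k$ equals a constant $\rho$. Every trial satisfies

$$\mathrm{Pred}\ge\kappa\big(u\min\{\Delta,u\}+\rho_k\theta v_k\big), \tag{3.2}$$

$$\mathrm{Pred}\ge\kappa\chi_k\min\{\Delta,\chi_k\}. \tag{3.3}$$

**Proof** Each increase of $\rho_k$ is at least $\tau$, and $\omega$ is bounded on $X$. So there are finitely many increases.

By the Cauchy decrease estimate [19, Section 6.3], the first two terms of (2.4) sum to at least $\frac12u\min\{\Delta,u/b\}$. By (2.1), the others sum to at least $(\rho_k-\omega_k)\theta v_k$. Since $\rho_k\ge\omega_k+\tau$, we have $\rho_k-\omega_k\ge\rho_k\tau/(\omega_k+\tau)$. This proves (3.2).

By (3.1), either $u\ge\chi_k/2$ or $v_k\ge\chi_k/(2+2ab)$. In the first case (3.3) follows at once. In the second, $\mathrm{Pred}\ge\kappa\min\{\chi_k,\Delta\}$, which suffices because $\chi$ is bounded on $X$. □

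**Lemma 3.2** If $\|d\|+\|s\|\le2$, then

$$|\mathrm{Ared}-\mathrm{Pred}|\le C\rho_k(\|d\|+\|s\|)^2. \tag{3.4}$$

**Proof** Since $A_k^Td=0$, the difference $\mathrm{Ared}-\mathrm{Pred}$ equals

$$f_k+g_k^Tp-f(x_k+p)+w^Td+\tfrac12d^TB_kd+\rho_k\{\|c_k+A_k^Tp\|_1-\|c(x_k+p)\|_1\}.$$

Apply Taylor's theorem, Assumption 3 and $\rho_k\ge\tau$. □

By (3.3) and (3.4), a trial with small enough radius is accurate. Hence each iteration has finitely many trials. By (2.3), for large $k$ all values in the window use the same $\rho$, and $F_{k+1}\le\max\{F_k,\varphi_{k+1}\}=F_k$. Thus $F_k$ eventually decreases to a finite limit $F_*$.

The next proof runs the classical argument for monotone methods [19, Section 6.4] backwards in time. For this reason it needs no bound on the memory.

**Lemma 3.3** For each $\varepsilon>0$ there is $\zeta>0$ such that $\varphi_{j+1}\le F_*-\zeta$ for all large $j$ with $\chi_j\ge\varepsilon$.

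**Proof** Let $\kappa$ be the constant in (3.3). Choose $\delta\in(0,\varepsilon/2]$ with two properties:

- every trial with $\chi_k\ge\varepsilon/2$ and $\Delta\le\delta$ is accurate;
- $|\chi(x)-\chi(y)|\le\varepsilon/4$ whenever $x,y\in X$ and $\|x-y\|\le2\delta$.

Call an index $i$ *short* if $\chi_i\ge\varepsilon/2$ and $\Delta_i<\gamma_0\delta$. For large short $i$,

$$\varphi_i-\varphi_{i+1}\ge\tfrac12\eta\kappa\varepsilon\Delta_i\ge\tfrac14\eta\kappa\varepsilon\|p_i\|. \tag{3.5}$$

No trial is rejected at a short index, since the last rejected radius would exceed $\delta$ and give $\Delta_i>\gamma_0\delta$. Therefore $\Delta_i=\bar\Delta_i\ge\gamma_1\Delta_{i-1}$, and $\Delta_{i-1}<\delta$. If moreover $\chi_{i-1}\ge\varepsilon/2$, then step $i-1$ is accurate. In that case $\Delta_{i-1}\le\Delta_i$, and $i-1$ is short too.

Infinitely many indices are not short. Otherwise $\Delta_i$ would eventually be nondecreasing, and (3.5) would give $\varphi_i\to-\infty$.

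Now let $j$ be large with $\chi_j\ge\varepsilon$. There are two cases.

(1) If $j$ is not short, acceptance and (3.3) give $\varphi_{j+1}\le F_j-\mu\kappa\varepsilon\gamma_0\delta$.

(2) If $j$ is short, let $i$ be the least index such that $i,\dots,j$ are all short. Then $i\to\infty$ as $j\to\infty$. By the above, $\chi_{i-1}<\varepsilon/2$ and $\|x_i-x_{i-1}\|\le2\delta$. Hence $\chi_i<3\varepsilon/4$, which forces $\|x_j-x_i\|>2\delta$. Summing (3.5) gives $\varphi_{j+1}\le F_i-\frac12\eta\kappa\varepsilon\delta$.

Since $F_i$ and $F_j$ tend to $F_*$, the lemma follows. □

**Theorem 3.4** Under Assumptions 1–3, for every memory satisfying (2.3),

$$\lim_{k\to\infty}\chi_{l(k)-1}=0. \tag{3.6}$$

In particular, if $m(k)\le M$ for all $k$, then

$$\lim_{k\to\infty}\ \min_{k\le j\le k+M}\{\|P_jg_j\|+\|c_j\|\}=0. \tag{3.7}$$

If $\{\varphi_k\}$ converges, then $\chi_k\to0$.

**Proof** We have $l(k)\to\infty$, and $\varphi_{l(k)}=F_k\ge F_*$ for large $k$. Lemma 3.3 with $j=l(k)-1$ gives (3.6). Then (3.7) follows from $k\le l(k+M+1)-1\le k+M$. If $\{\varphi_k\}$ converges, its limit is $F_*$, and Lemma 3.3 excludes $\chi_j\ge\varepsilon$ for large $j$. □

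The window in (3.7) cannot be shortened, even under the rules of [1].

**Example 3.5** Let $M\ge1$, $m(k)=\min\{k,M\}$, $f(y,y')=y^2/2$ and $c(y,y')=y'$. For $k=i(M+1)+r$ with $0\le r\le M$, put $x_k=(y_k,0)$, where

$$y_k=(-1)^i2^{-r}(1+2^{-i})\quad(r<M),\qquad y_k=(-1)^i2^{-i-M-2}\quad(r=M).$$

Take $B_k=\beta_kI$ with $\beta_k=y_k/(y_k-y_{k+1})\in(0,2]$. Then $x_{k+1}-x_k$ has length at most 2, and it solves $(S_k)$ whenever $\Delta\ge2$.

For $r<M$ we have $\beta_k>1$, so the trial is accurate. For $r=M$,

$$\overline{\mathrm{Ared}}\ge\tfrac12\{(1+2^{-i})^2-(1+2^{-i-1})^2\}\ge2^{-i-1}\ge|y_k|\ge\mathrm{Pred},$$

so the trial is accepted. Start with radius 3 and keep the radius after accurate steps. After the other steps, reduce it by factors in $[\gamma_1,1)$ whose product is at least $2/3$. This is an admissible run, and $M$ of every $M+1$ consecutive iterates have $\chi_k\ge2^{1-M}$.

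## 4 Local convergence

We add the local assumptions of [1], at a single limit point.

**Assumption 4** Some limit point $x_*$ of $\{x_k\}$ is a Kuhn-Tucker point, with multiplier $\lambda_*$.

Such a point exists by Theorem 3.4. Put $W_*=W(x_*,\lambda_*)$.

**Assumption 5** $d^TW_*d>0$ for all $d\ne0$ with $A_*^Td=0$.

**Assumption 6** Along any sequence of trials with $k\to\infty$ and $x_k\to x_*$,

$$\|P_k(B_k-W_*)d\|=o(\|d\|). \tag{4.1}$$

For the rate we restrict the choice in Step 4. For some nonnegative sequence $\varepsilon_k\to0$, we require

$$\bar\Delta_{k+1}\ge(1-\varepsilon_k)\Delta_k\qquad\text{whenever the accepted trial is strong.} \tag{4.2}$$

The simplest choice is not to reduce the radius after a strong trial. The rule of [1] asks for a factor in $[\gamma_1,1)$ after an accepted trial that is not accurate. It satisfies (4.2) if these factors tend to one.

Put $\ell(x)=L(x,\lambda_*)-f(x_*)$ and $z=x-x_*$. Then

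$$Pg=P\nabla\ell=P_*W_*z+o(\|z\|),\qquad c=A_*^Tz+o(\|z\|).$$

The map $z\mapsto(P_*W_*z,A_*^Tz)$ is injective by Assumption 5. So, near $x_*$,

$$\kappa\|z\|\le\chi(x)\le C\|z\|. \tag{4.3}$$

We measure progress by

$$\psi(x)=\ell(x)+\nu\|c(x)\|_1,$$

with a small $\nu>0$. BONNANS [8] showed that functions of this type admit unit steps. Here $\psi$ appears only in the proofs.

By Assumption 5, $\ell+t\|c\|^2$ has a positive definite Hessian at $x_*$ for large $t$. Also $t\|c\|^2\le\nu v/2$ near $x_*$. Hence, for fixed $\nu$ and $x$ near $x_*$,

$$\kappa(\|z\|^2+v)\le\psi(x)\le C(\|z\|^2+v). \tag{4.4}$$

For $x_k$ near $x_*$ put $e_k=\psi(x_k)^{1/2}>0$. The *relative radius* of a trial is

$$h=\min\{1,\Delta/e_k\},$$

and $h_k$ denotes that of the accepted trial. Assumptions 1–6 are in force in the next four lemmas.

**Lemma 4.1** There is $\nu\in(0,\tau]$, independent of $\rho$ and of the memory, with the following property. If $k$ is large and $x_k$ is close to $x_*$, every trial satisfies

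$$\|d\|+\|s\|\le C\min\{\Delta,\chi_k\}\le Ce_kh, \tag{4.5}$$

$$\mathrm{Pred}\ge\kappa e_k^2h,\qquad \psi(x_k)-\psi(x_k+p)\ge\kappa e_k^2h. \tag{4.6}$$

**Proof** Let $D=-(g_k+w)^Td$. The objective of $(S_k)$ at $td$, $0\le t\le1$, is least at $t=1$. This gives $D\ge d^TB_kd$. With Assumptions 5 and 6, we obtain

$$u\|d\|\ge D\ge d^TB_kd\ge\tfrac34d^TW_*d\ge\kappa\|d\|^2.$$

Thus $\|d\|\le C\min\{\Delta,u\}$. Together with (3.1) and $\|s\|\le\Delta$, this gives the first inequality in (4.5).

Put $T=u\min\{\Delta,u\}$. Then $\|d\|^2\le CT$. The display above and the Cauchy estimate give

$$D-\tfrac12d^TW_*d\ge D/3\ge\kappa T.$$

Now $\nabla\ell(x_k)^Td=-D-w^Td$. In the Taylor expansion of $\ell$, every term containing $s$ or $w$ is $O(\chi_k\|s\|)$, and hence $o(\theta v_k)$. Therefore

$$\ell(x_k+p)-\ell(x_k)\le-\kappa T+o(T+\theta v_k),$$

$$\|c(x_k+p)\|_1-v_k\le-\theta v_k+CT+o(\theta v_k).$$

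Fix $\nu\le\tau$ so that $C\nu\le\kappa/2$ for the constants in these two lines. Then

$$\psi(x_k)-\psi(x_k+p)\ge\kappa(T+\theta v_k).$$

By (3.2), $\mathrm{Pred}$ has a lower bound of the same form.

By (3.1), (4.3) and (4.4), we have $\chi_k\le Ce_k$ and $e_k^2\le C(u^2+v_k)$. The first of these completes (4.5). If $u^2\ge v_k$, the second gives $T\ge\kappa e_k\min\{\Delta,e_k\}$. Otherwise, since $e_k\le1$,

$$\theta v_k\ge\min\{\kappa e_k^2,\Delta/a\}\ge\kappa e_k\min\{\Delta,e_k\}.$$

As $e_k\min\{\Delta,e_k\}=e_k^2h$, (4.6) follows. □

**Lemma 4.2** The whole sequence converges to $x_*$. There is $\kappa_0\in(0,1)$, independent of $\rho$ and of the memory, such that for large $k$

$$e_{k+1}\le(1-\kappa_0h_k)e_k. \tag{4.7}$$

**Proof** Let $\mathcal N$ be a ball about $x_*$ in which (4.4) and Lemma 4.1 apply. For large $k$ with $x_k\in\mathcal N$, we have $\|x_{k+1}-x_*\|\le Ce_k$. If $e_k$ is small, it follows that $x_{k+1}\in\mathcal N$, and (4.6) gives (4.7).

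Since $x_*$ is a limit point, this happens at some large index, and by induction at all later ones. The decreasing sequence $e_k$ has a subsequence tending to zero. So $e_k\to0$, and $x_k\to x_*$ by (4.4). □

The next lemma shows that past progress bounds the relative radius of a weak trial from below. Put

$$H_k=\sum_{j=k-m(k)}^{k-1}h_j.$$

**Lemma 4.3** There is $K>0$, independent of $\rho$ and of the memory, such that the following holds for large $k$. Every trial that is not accurate has $h\ge1/(K\rho)$, and every weak trial satisfies

$$h+H_k+H_k^2\le K\rho h^2. \tag{4.8}$$

**Proof** By (3.4) and (4.5), $\mathrm{Pred}-\mathrm{Ared}\le C\rho e_k^2h^2$. If the trial is not accurate, the left side exceeds $(1-\eta)\mathrm{Pred}$. The first claim then follows from (4.6).

For a weak trial, $F_k-\varphi_k+\mathrm{Ared}<\eta\,\mathrm{Pred}$. Hence

$$(F_k-\varphi_k)+(1-\eta)\mathrm{Pred}\le C\rho e_k^2h^2. \tag{4.9}$$

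Both terms on the left are nonnegative. So (3.1) and (3.2) give $\min\{v_k,\Delta/a\}\le Ce_k^2h^2$. Since $e_k^2h^2\le e_k\Delta$ and $e_k\to0$, for large $k$ this means

$$v_k\le Ce_k^2h^2. \tag{4.10}$$

Passing to the limit in $\rho\ge\omega_k+\tau$ gives $\rho\ge\|\lambda_*\|_\infty+\tau$. Since $\nu\le\tau$, we obtain

$$\psi(x)\le\varphi(x,\rho)-f(x_*)\le\psi(x)+2\rho\|c(x)\|_1.$$

Consequently $F_k-\varphi_k\ge e_{k-m(k)}^2-e_k^2-2\rho v_k$. Inserting this and (4.10) into (4.9) yields

$$e_{k-m(k)}^2-e_k^2+(1-\eta)\mathrm{Pred}\le C\rho e_k^2h^2. \tag{4.11}$$

By (2.3), inequality (4.7) holds throughout the window when $k$ is large. Thus

$$e_{k-m(k)}^2\ge e_k^2\exp(2\kappa_0H_k)\ge e_k^2(1+2\kappa_0H_k+2\kappa_0^2H_k^2).$$

Use this and (4.6) in (4.11), and divide by $e_k^2$. □

**Lemma 4.4** Let (4.2) hold, and put $M=\liminf m(k)\le\infty$.

(a) If there are finitely many weak trials, then $\Delta_k/e_k\to\infty$.

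(b) If there are infinitely many, then

$$M\le\frac{\sqrt{K\rho}}{\gamma_0},\qquad \liminf_{k\to\infty}h_k\ge\frac{\gamma_0^2(M+1)}{K\rho}. \tag{4.12}$$

**Proof** Let $k$ be large and let the accepted trial be strong. If it is accurate, then $\bar\Delta_{k+1}\ge\Delta_k$. If not, then $h_k\ge1/(K\rho)$, and so $\varepsilon_k\le\kappa_0h_k/2$. In both cases (4.7) gives

$$\frac{\bar\Delta_{k+1}}{e_{k+1}}\ge\frac{1-\kappa_0h_k/2}{1-\kappa_0h_k}\,\frac{\Delta_k}{e_k}\ge\Big(1+\frac{\kappa_0h_k}{2}\Big)\frac{\Delta_k}{e_k}. \tag{4.13}$$

(a) Eventually $\Delta_k=\bar\Delta_k$ and (4.13) holds at every iteration. Then $h_k$ is nondecreasing, and $\Delta_k/e_k$ grows at least geometrically.

(b) List all trials in the order in which they are computed. Let $\hat h$ be the lower limit of $h$ over the weak ones. By Lemma 4.3, $\hat h>0$.

Late in the list, the relative radius does not decrease after a strong trial, by (4.13). After a weak trial, accepted or not, it is multiplied by at least $\gamma_0$. Comparing each accepted trial with the last weak trial before it gives

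$$\liminf h_k\ge\gamma_0\hat h.$$

Hence $\liminf H_k\ge M'\gamma_0\hat h$ for each integer $M'$ with $0\le M'\le M$. Take the limit in (4.8) along weak trials with $h\to\hat h$:

$$\hat h+M'\gamma_0\hat h+(M'\gamma_0\hat h)^2\le K\rho\hat h^2.$$

The quadratic term gives $M'\le\sqrt{K\rho}/\gamma_0$. So $M$ is finite and obeys the same bound. With $M'=M$, the linear terms give $\hat h\ge\gamma_0(M+1)/(K\rho)$. This proves (4.12). □

We can now state the main result.

**Theorem 4.5** Let Assumptions 1–6 hold. Then $x_k\to x_*$. Suppose also that (4.2) holds. Let $\rho$ be the final penalty parameter and $M=\liminf m(k)$. There are constants $C_1,C_2>0$, independent of $\rho$ and of the memory, with the following properties.

(a) Let $M>C_1\sqrt\rho$, which is always true if $m(k)\to\infty$. Then for large $k$ the first trial is accepted and both trust region bounds are inactive. Moreover,

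$$\lim_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_{k-1}-x_*\|}=0. \tag{4.14}$$

If in addition $\|P_k(w_k-W_*s_k)\|=o(\|p_k\|)$, then $\{x_k\}$ converges one-step Q-superlinearly.

(b) Let $M\le C_1\sqrt\rho$. Then either the conclusions of (a) hold, or

$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le1-\frac{M+1}{C_2\rho}. \tag{4.15}$$

**Proof** Convergence is Lemma 4.2. Take $C_1=\sqrt K/\gamma_0$ and $C_2=K/(\kappa_0\gamma_0^2)$.

If there are infinitely many weak trials, Lemma 4.4 gives $M\le C_1\sqrt\rho$, and (4.15) follows from (4.4), (4.7) and (4.12). It remains to prove the conclusions of (a) when there are finitely many.

In that case the first trial is eventually accepted, and $\Delta_k/e_k\to\infty$. Since $\|d_k\|+\|s_k^*\|\le Ce_k$, both bounds become inactive. Thus

$$s_k=s_k^*,\qquad P_k(g_k+w_k+B_kd_k)=0.$$

The rest is the usual analysis of full steps [3, 20]. Put $z_k=x_k-x_*$. By (4.3) and (4.5), $\|p_k\|+\|z_{k+1}\|\le C\|z_k\|$. Therefore $c_{k+1}=O(\|z_k\|^2)$, and

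$$\begin{aligned}P_{k+1}g_{k+1}=P_{k+1}\nabla\ell(x_{k+1})&=P_k(g_k+W_*p_k)+o(\|z_k\|)\\&=P_k(W_*-B_k)d_k+P_k(W_*s_k-w_k)+o(\|z_k\|).\end{aligned}$$

By (4.1) and (4.3),

$$\|z_{k+1}\|\le C\|P_k(W_*s_k-w_k)\|+o(\|z_k\|).$$

This proves the one-step statement. In general the first term is $O(\|c_k\|)=O(\|z_{k-1}\|^2)$, which proves (4.14). □

To show that both orders in Theorem 4.5 are sharp, we use the familiar circle example for the Maratos effect (compare [6]). For $\sigma>0$ and $x\in R^2$, let

$$x_*=(1,0)^T,\qquad f(x)=-\sigma x_*^Tx,\qquad c(x)=\tfrac12(\|x\|^2-1). \tag{4.16}$$

The solution is $x_*$, and $W_*=\sigma I$.

**Theorem 4.6** Apply the algorithm to (4.16) with $B_k=W_*$ and $w=0$. Let $x_0$ be feasible, with $0<\|x_0-x_*\|\le\frac12\gamma_0\sqrt{1-\mu}$. Let $m(k)\le M$ for all $k$, and put

$$N=M+1,\qquad R=\frac{\rho_0}{\sigma}-1,\qquad \alpha=\frac{\mu}{2\gamma_2^2},\qquad \beta=\frac{18N}{\alpha R}.$$

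Suppose that $N^2\le\alpha^2R/216$ and $\bar\Delta_0\le\beta\|x_0-x_*\|$. Then, for all choices in Steps 3 and 4, we have $\rho_k=\rho_0$, Assumptions 1–6 hold, and

$$\|x_{k+1}-x_*\|\ge(1-\beta)\|x_k-x_*\|\qquad\text{for all }k. \tag{4.17}$$

**Proof** The hypotheses give $R\ge1$ and $4N\beta\le\alpha/3<1/6$.

We first record some identities. Let $c=c(x)\ge0$, so that $\|x\|\ge1$. Put $z=x-x_*$ and $E=\|z\|$. Then

$$g=\sigma(z-x),\qquad z^Tx=c+\tfrac12E^2,\qquad \varphi(x,\rho_0)-f(x_*)=\sigma(\tfrac12E^2+Rc). \tag{4.18}$$

Also $\omega(x)=(\sigma+\tau)/\|x\|\le\omega(x_0)$, so the penalty parameter is not increased at such a point.

A trial with $\Delta\ge c$ has $s=-cx/\|x\|^2$. Its tangential part has direction $-Pz$ and length $t=\min\{\Delta,\|Pz\|\}$. Direct calculation gives $c(x+p)=\frac12\|p\|^2$ and

$$\frac{\mathrm{Pred}}{\sigma}=t\|Pz\|-\tfrac12t^2-z^Ts+Rc\ge Rc, \tag{4.19}$$

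$$\frac{\mathrm{Pred}-\mathrm{Ared}}{\sigma}=\tfrac12\|s\|^2+\tfrac12R\|p\|^2\le R\|p\|^2. \tag{4.20}$$

Moreover $\|z+p\|\le E$, because $t\le\|Pz\|$ and $z^Tx\ge c$.

Put $E_j=\|x_j-x_*\|$, $q_j=\|p_j\|$ and $q_{-1}=0$. We prove by induction that

$$c_{j+1}=\tfrac12q_j^2,\qquad E_{j+1}\le E_j,\qquad \Delta_j\le q_j\le\beta E_j. \tag{4.21}$$

Assume (4.21) for all $j<k$. Then $E_{j+1}\ge(1-\beta)E_j$ for these $j$, and so $q_{k-1}\le E_k\le E_0\le\frac12$. By (4.18), $0\le z_k^Tx_k\le E_k^2$. Hence $\|P_kz_k\|\ge E_k/2>0$.

*Every trial radius at iteration $k$ is at least $c_k$.* This is clear for $k=0$. For $k\ge1$, the first radius is at least

$$\gamma_1\Delta_{k-1}\ge\gamma_0q_{k-1}/\sqrt2\ge c_k.$$

A trial with $c_k\le\Delta\le c_k/\gamma_0$ is accepted, since (4.19) and (4.20) give

$$\mathrm{Pred}-\mathrm{Ared}\le(2c_k/\gamma_0^2)\,\mathrm{Pred}\le(1-\mu)\,\mathrm{Pred}.$$

So no rejection takes the radius below $c_k$. The first two parts of (4.21) follow for $j=k$.

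*The accepted step satisfies $q_k\le\beta E_k$.* For $k=0$ this follows from $s_0=0$ and the bound on $\bar\Delta_0$. Let $k\ge1$ and suppose that $q_k>\beta E_k$. With $l=l(k)$, acceptance together with (4.18) and (4.19) gives

$$E_{k+1}^2+Rq_k^2+\mu Rq_{k-1}^2\le E_l^2+Rq_{l-1}^2. \tag{4.22}$$

Since $q_k\le\sqrt2\Delta_k\le\sqrt2\gamma_2q_{k-1}$, we have $\mu q_{k-1}^2\ge\alpha q_k^2$. For $\max\{0,k-N\}\le j\le k$,

$$E_j^2\le(1-\beta)^{-2N}E_k^2\le(1+4N\beta)E_k^2.$$

It follows that $q_{l-1}^2\le(1+4N\beta)q_k^2$. Also $E_{k+1}^2\ge E_k^2-2E_kq_k$. Substituting these bounds into (4.22) and using $E_k<q_k/\beta$, we get

$$\alpha Rq_k^2\le4N\beta E_k^2+2E_kq_k+4N\beta Rq_k^2\le\Big(\frac{6N}{\beta}+4N\beta R\Big)q_k^2\le\tfrac23\alpha Rq_k^2.$$

This is a contradiction, so $q_k\le\beta E_k$.

Finally, $\|d_k\|\le\beta E_k<\|P_kz_k\|$ shows that $\Delta_k=\|d_k\|\le q_k$. This completes the induction and proves (4.17).

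The iterates lie in the ball $\|x-x_*\|\le\frac12$. There $A(x)=x\ne0$, and $x_*$ is the only Kuhn-Tucker point. By Theorem 3.4 it is a limit point, so Assumptions 1–6 hold. □

With $\sigma=1$ and $\rho_{-1}$ large, Theorem 4.6 concerns one fixed problem. It shows that the threshold $\sqrt\rho$ and the quantity $(M+1)/\rho$ in Theorem 4.5 are correct up to constant factors. If instead $M$ and the parameters of the algorithm are fixed, then $R\ge2\tau/\sigma$, and the theorem applies for small $\sigma$ and a small first radius. Thus no bounded memory removes the Maratos effect on all problems.

Under the stated assumptions, a memory that grows without bound can therefore take the place of the second order correction. The results are asymptotic and, as in [1], condition (4.1) is assumed and not derived from an updating formula. We claim no convergence rate without (4.2), and no general one-step rate when $w=0$. How fast the memory should grow in practice remains a question for numerical experiments.
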